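\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bbm,enumerate,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\def\re{\mathbb{R}}
\def\one{\mathbbm{1}}
\def\two{\mathbf{2}}
\def\shuffle{\mathbin{\sqcup\!\sqcup}}
\def\lhook{\curvearrowleft}
\def\tl{\triangleleft}
\def\fb{\mathfrak{b}}
\def\fd{\mathfrak{d}}
\def\fg{\mathfrak{g}}
\def\fm{\mathfrak{m}}
\def\fu{\mathfrak{u}}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\cS{\mathcal{S}}
\def\sE{\mathsf{E}}
\def\ad{\operatorname{ad}}
\def\Aut{\operatorname{Aut}}
\def\remk{\medskip\noindent{\bf Remark}: }

\begin{document}

\title[Automorphisms of the Multiplicative Feedback Group]{Automorphisms of the Multiplicative Dynamic Feedback Group and the Synchronization of Clocks}
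\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The automorphisms of the multiplicative dynamic output feedback group of real Chen--Fliess series with $m$ inputs are determined, with no continuity assumption. They are generated by conjugations, permutations of the inputs, and reparametrizations of time which can be chosen separately in every input channel. For the subgroup of series of Gevrey order $\gamma\ge1$ the same description holds with reparametrizations of the matching Gevrey class, subject to the sharp constraint $1/\gamma+1/\nu\le1$. Here $\nu$ is the lowest order at which two of the reparametrizations differ. In particular, local convergence forces a single analytic clock on all channels. The Hopf algebra of multiplicative feedback is shown to have the same automorphism group as the full feedback group, and the continuous derivations of its Lie algebra are computed.

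\smallskip
\noindent{\tiny{\bf Key words}: Chen--Fliess series; feedback; automorphism groups; Hopf algebras; pre-Lie algebras; Gevrey series.}

\noindent{\tiny{\bf MSC2020}: 93C10 (primary), 20F28 (primary), 16T05 (secondary), 17D25 (secondary)}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article is concerned with the symmetries of the group behind multiplicative feedback of Chen--Fliess series~\cite{Fliess}. Closed loops of such series are computed by inversion in a group which depends on the kind of feedback, be it additive~\cite{Foissy,GDE}, affine~\cite{GE} or multiplicative~\cite{EV,Venkatesh}. In the multiplicative case the group $G$ consists of the formal input transformations $u\mapsto u.F_c[u]$, where $u=(u_1,\ldots,u_m)$. Ebrahimi-Fard and Venkatesh~\cite{EV} derived it from a pre-group and attached to it a Hopf algebra $\cH$ and a com-pre-Lie algebra.

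\smallskip

All of these objects are built from $m$ input channels and one time axis. How much of this does the group law remember? More precisely, {\em is every automorphism composed of a conjugation, a relabeling of the channels and a change of time?} For $m\ge2$ the answer turns out to be no for formal series and yes for locally convergent ones, with a sharp transition in between.

\smallskip

The automorphisms of feedback groups appear not to have been studied. The closest earlier results concern one input and no letter $x_0$, in which case $G$ reduces to the Fa\`a di Bruno group of invertible power series under substitution. Its automorphisms are generated by conjugations and automorphisms of the coefficient field, see Muckenhoupt~\cite{Muckenhoupt}. Klopsch~\cite{Klopsch} treated the Nottingham group. The plan of first normalizing an automorphism on a diagonal subgroup is familiar from work on polynomial automorphism groups~\cite{Deserti,KS}. The new task here is to recover the time variables from the group law.

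\smallskip

On the side of {\em systems theory}, the following is proved for every $m\ge1$.

\begin{enumerate}[(i)]
\item Each channel $i$ can be given its own clock $t\mapsto\sigma_i(t)$, and this defines an automorphism of $G$ (Theorem~\ref{th:clock}).
\medskip

\item Let $G_\gamma$, $1\le\gamma<\infty$, be the subgroup of series whose coefficients grow at most like $AB^{|\eta|}|\eta|!^{\gamma}$. Clocks of the matching Gevrey class preserve $G_\gamma$ if and only if
\[
\frac1\gamma+\frac1\nu\le1,
\]
where $\nu$ is the lowest order at which two of them differ (Theorem~\ref{th:threshold}). For locally convergent series, that is $\gamma=1$, the clocks must coincide.
\medskip

\item Conjugations, permutations of the channels and these clocks generate all automorphisms of the abstract groups $G$ and $G_\gamma$ (Theorem~\ref{th:group}).
\end{enumerate}

\smallskip
\noindent On the side of {\em algebra}, there are three results.

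\begin{enumerate}[(i)]
\item A graded automorphism of the Lie bracket which commutes with the action of the natural series preserves the pre-Lie product $\tl$ of~\cite{EV}, and is a conjugation by a natural series (Theorem~\ref{th:rigid}).
\medskip

\item The continuous derivations of the Lie algebra of $\cH$ are determined (Theorem~\ref{th:der}).
\medskip

\item The group of all Hopf algebra automorphisms of $\cH$ is isomorphic to $\Aut(G)$ (Theorem~\ref{th:hopf}). The graded ones form $(\re^\times)^{2m}\rtimes S_m$. Accordingly $\cH$ carries $2m$ independent gradings, whereas counting letters gives only $m+1$.
\end{enumerate}

\medskip

Section~\ref{sec:kernels} rewrites the products in terms of Volterra kernels, where the clocks become visible. Section~\ref{sec:gevrey} contains all growth estimates, and Section~\ref{sec:rigid} the algebraic core of the argument. The automorphisms of the groups are found in Section~\ref{sec:group}, and those of the Hopf algebra in Section~\ref{sec:hopf}.

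\subsection{Preliminaries: The Multiplicative Feedback Group}

Let $X=\{x_0,x_1,\ldots,x_m\}$ and $\fb=\re^m\langle\langle X\rangle\rangle$. The coefficient of a word $\eta$ in the $i$-th component of $c\in\fb$ is $c_i(\eta)$, and $e_1,\ldots,e_m$ are the unit vectors of $\re^m$. Continuity refers to the ultrametric topology, in which two series are close if they agree on all short words. The following facts are taken from~\cite{EV}.

\begin{enumerate}
\item The componentwise shuffle product $\shuffle$ has the unit $\one=(1,\ldots,1)$. The product $c\lhook d$ is linear and continuous in $c$. It fixes the empty word and satisfies
\[
x_0\eta\lhook d=x_0(\eta\lhook d),\qquad x_i\eta\lhook d=x_i\big(d_i\shuffle(\eta\lhook d)\big)\quad(i\ge1).
\]
For the Chen--Fliess series, $F_{c\shuffle d}=F_c.F_d$ and $F_{c\lhook d}[u]=F_c[u.F_d[u]]$.
\medskip

\item The product $c\star d=d\shuffle(c\lhook d)$ is associative with unit $\one$, and $(c\lhook d)\lhook e=c\lhook(d\star e)$. The series with nonzero constant term in every component form the group $(G,\star)$. Conjugation is written $\iota_g(c)=g\star c\star g^{\star-1}$.
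\medskip

\item Let $c\tl d$ be the derivative of $c\lhook(\one+\varepsilon d)$ at $\varepsilon=0$. This is the right pre-Lie product of~\cite{EV}. The pre-Lie identity holds on all of $\fb$, as one sees by differentiating the identity in (2). Put $[c,d]=c\tl d-d\tl c$.
\medskip

\item Let $\fg\subset\fb$ consist of the series without constant term, and let $M^m=\one+\fg$. The polynomials in the coefficients of $c\in M^m$ form a connected Hopf algebra $\cH$, graded by word length, whose coproduct is dual to $\star$. Its character group is $(M^m,\star)$, and its Lie algebra of infinitesimal characters is $(\fg,[\cdot,\cdot])$.
\end{enumerate}

\section{Volterra Kernels and Changes of Clock}\label{sec:kernels}

\subsection{The Products in Terms of Kernels}

A {\em point} is a pair $p=(i,s)$ of a channel $i\in\{1,\ldots,m\}$ and a time variable $s$. For points $p_q=(i_q,s_q)$, the Volterra kernels~\cite{Fliess} of $c\in\fb$ are
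\begin{equation}\label{eq:kernel}
c[p_0,\ldots,p_n]=\sum_{k_0,\ldots,k_n\ge0}c_{i_0}\big(x_0^{k_0}x_{i_1}x_0^{k_1}\cdots x_{i_n}x_0^{k_n}\big)\prod_{q=0}^n\frac{(s_q-s_{q+1})^{k_q}}{k_q!},
\end{equation}
where $s_{n+1}=0$. Call $p_0$ the output point and $p_1,\ldots,p_n$ the input points.

The {\em weight} of a word is the number of its letters other than $x_0$. Let $\fu_n$ be the space of series supported on words of weight $n$, and let $\fu=\prod_{n\ge1}\fu_n$. Formula~\eqref{eq:kernel} identifies $\fu_n$ with a sum of copies of $\re[[s_0,\ldots,s_n]]$, one for each $(i_0,\ldots,i_n)$. Word length becomes weight plus degree.

For $J\subseteq\{1,\ldots,n\}$, let $p_J$ be the list of the points $p_q$, $q\in J$, in increasing order of $q$, and let $J^c$ be the complement of $J$.

\begin{lemma}\label{le:products}
For $c,d\in\fb$,
\begin{align}
(c\shuffle d)[p_0,\ldots,p_n]&=\sum_J c[p_0,p_J]\,d[p_0,p_{J^c}],\label{eq:sh}\\
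(c\lhook d)[p_0,\ldots,p_n]&=\sum_{J}\sum_{(J_q)}c[p_0,p_J]\prod_{q\in J}d[p_q,p_{J_q}],\label{eq:hook}\\
(c\tl d)[p_0,\ldots,p_n]&=\sum_J\ \sum_{q\in J,\ q<\min J^c}c[p_0,p_J]\,d[p_q,p_{J^c}].\label{eq:tl}
\end{align}
Here $\min\emptyset=\infty$, and $(J_q)_{q\in J}$ runs over the decompositions of $J^c$ into disjoint, possibly empty, sets $J_q\subseteq\{q+1,\ldots,n\}$.
\end{lemma}

\begin{proof}
By continuity, assume that $c$ and $d$ are polynomials. Carrying out the integrations which belong to the letter $x_0$ gives
\[
F_{c_{i_0}}[u](s_0)=\sum_n\sum_{i_1,\ldots,i_n}\int_{s_0>s_1>\cdots>s_n>0}c[p_0,\ldots,p_n]\prod_{q=1}^nu_{i_q}(s_q)\,ds_q.
\]
Expand $F_c.F_d$ and $F_c[u.F_d[u]]$, and split each domain of integration according to the order of all its variables. The resulting kernels are the right-hand sides of \eqref{eq:sh} and \eqref{eq:hook}. A polynomial is determined by its Chen--Fliess series~\cite{Fliess}, so both formulas hold. Differentiating \eqref{eq:hook} gives \eqref{eq:tl}.
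\end{proof}

The natural series form the ring $R=\fu_0=\re[[t]]^m$ under the shuffle product, with $t=x_0\one$. For $f\in R$ and $K\in\fu_n$ put $fK=f\shuffle K$ and $\pi(f)K=K\tl f$. By Lemma~\ref{le:products}, $f\lhook c=f$ and $f\tl c=0$ for all $c$, and
\begin{equation}\label{eq:natural}
\begin{gathered}
fK=f[p_0]\,K,\qquad K\lhook f=f[p_1]\cdots f[p_n]\,K,\\
\pi(f)K=[K,f]=\big(f[p_1]+\cdots+f[p_n]\big)K.
\end{gathered}
\end{equation}
On $\fu_1$ the map $\pi$ is a faithful representation of the ring $R$.

\smallskip

Let $N=R^\times$, $U_n=\one+\prod_{j\ge n}\fu_j$ and $U=U_1$. Taking the natural part is a homomorphism from $G$ onto the abelian subgroup $N$, with kernel $U$. Moreover,
\begin{equation}\label{eq:conj}
a^{\star-1}\star c\star a=c\lhook a\qquad(a\in N,\ c\in G).
\end{equation}
In particular, the centralizer of $\two:=2\cdot\one$ is $N$. For $\one+K\in U_n$ and $\one+L\in U_l$,
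\[
(\one+K)\star(\one+L)=\one+K+L+K\shuffle L+K\tl L
\]
up to terms of weight greater than $n+l$. Hence $U_n/U_{n+1}\cong\fu_n$, and the group commutator induces the bracket $[\cdot,\cdot]$ on $\bigoplus_{n\ge1}\fu_n$.

For $Y\in\fu$, the equation $\dot v=Y\star v$, $v(0)=\one$, is solved weight by weight and defines a one-parameter subgroup. Put $\exp Y=v(1)$. In weight $n$, the difference $\exp Y-Y$ depends only on the parts of $Y$ of lower weight. Thus $\exp:\fu\to U$ is a bijection, with inverse denoted $\log$. It commutes with the maps \eqref{eq:conj}.

\subsection{Changes of Clock}

A {\em clock} is a series $\sigma\in t\re[[t]]$ with $\sigma'(0)\ne0$.

\begin{definition}
Given a permutation $\tau\in S_m$ and clocks $\sigma_1,\ldots,\sigma_m$, put $\tilde p=(\tau(i),\sigma_i(s))$ for $p=(i,s)$. The associated {\em change of clock} is the linear bijection $\theta$ of $\fb$ defined by
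\[
(\theta c)[p_0,\ldots,p_n]=c[\tilde p_0,\ldots,\tilde p_n].
\]
Its {\em order of contact} $\nu(\theta)$ is the least order of vanishing of the differences $\sigma_i-\sigma_j$. It is $\infty$ if all clocks are equal.
\end{definition}

The changes of clock form a group $\cS$, the wreath product of the Fa\`a di Bruno group with $S_m$. This group acts faithfully on $R$.

\begin{theorem}\label{th:clock}
Every $\theta\in\cS$ preserves the products $\shuffle$, $\lhook$, $\star$ and $\tl$. It restricts to automorphisms of $G$, $M^m$ and $\fg$.
\end{theorem}

\begin{proof}
The formulas of Lemma~\ref{le:products} use only the order of the indices $q$, so they commute with the substitution $p\mapsto\tilde p$. On constant terms $\theta$ acts by a permutation.
\end{proof}

\remk If $\tau$ is the identity and all clocks equal one increasing analytic function $\sigma$, then $\theta$ is an ordinary change of time:
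\[
F_{\theta c}[\sigma'.(u\circ\sigma)]=F_c[u]\circ\sigma.
\]
Reparametrizing the inputs by different clocks would alter the order of events in different channels. The map $\theta$ instead changes the times and keeps the order.

\begin{example}
Let $m=2$, $\tau=\mathrm{id}$, $\sigma_1=t$ and $\sigma_2=\lambda t$. The kernel of $x_0x_2e_1$ is $s_0-s_1$, which is sent to $s_0-\lambda s_1$. Thus
\[
\theta(x_0x_2e_1)=\big(x_0x_2+(1-\lambda)x_2x_0\big)e_1,\qquad\theta(x_2x_0e_1)=\lambda x_2x_0e_1.
\]
\end{example}

\section{Gevrey Growth and Synchronization}\label{sec:gevrey}

Let $1\le\gamma<\infty$ and $\mu=\gamma-1$. A series $c$ has {\em Gevrey order} $\gamma$ if there are constants $A,B$ with $|c_i(\eta)|\le AB^{|\eta|}|\eta|!^{\gamma}$ for all $i$ and $\eta$. Order $1$ is local convergence. A subscript $\gamma$, as in $G_\gamma$ or $\fu_{n,\gamma}$, restricts a set to its series of order $\gamma$. The value $\gamma=\infty$ stands for no restriction, so that $G_\infty=G$.

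Let $\cO_\gamma$ denote the commutative power series whose coefficients of degree $k$ are bounded by $AB^kk!^{\mu}$ for some $A,B$. For $\gamma=\infty$ it denotes all power series. In any fixed number of variables these form a local ring, and they are classically closed under composition and compositional inversion. The space $\fu_{n,\gamma}$ consists of the kernels in $\cO_\gamma$.

\subsection{The Groups $G_\gamma$}

Equip $\mathbb{C}^{n+1}$ with the norm
\[
\|s\|=\sum_{q=0}^n|s_q-s_{q+1}|,\qquad s_{n+1}=0.
\]
Passing to a subsequence of $s$ does not increase it. Let $c_{n,k}$ be the part of degree $k$ of the kernel of weight $n$. Let $n!\,|c|_{n,k}$ be the maximum of $|c_{n,k}|$ over $\|s\|\le1$ and over all channels. For $\gamma<\infty$ and a parameter $r>0$ define
\[
\Phi_c(y)=\sum_{n,k\ge0}\frac{|c|_{n,k}}{(n+k)!^{\mu}}\,r^ky^{n+1}.
\]
The symbol $\ll$ denotes coefficientwise inequality in $y$.

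\begin{lemma}\label{le:major}
Let $1\le\gamma<\infty$. A series $c$ has order $\gamma$ if and only if $\Phi_c(y)<\infty$ for some $r,y>0$. For all $c,d\in\fb$ one has $\Phi_{c\star d}\ll\Phi_c\circ\Phi_d$.
\end{lemma}

\begin{proof}
Let $b_{n,k}$ be the largest $|c_i(\eta)|$ with $\eta$ of weight $n$ and length $n+k$. The multinomial theorem and \eqref{eq:kernel} give $n!\,k!\,|c|_{n,k}\le b_{n,k}$. Cauchy's inequality on the polydisc $|s_q-s_{q+1}|\le k_q/k$, together with $k_q!\le k_q^{k_q}$, gives
\[
b_{n,k}\le k^kn!\,|c|_{n,k}\le e^kn!\,k!\,|c|_{n,k}.
\]
Since $n!\,k!\le(n+k)!\le2^{n+k}n!\,k!$, the first claim follows.

By Lemma~\ref{le:products}, a kernel of $c\star d$ is a sum of terms
\[
c[p_0,p_J]\prod_{q\in J\cup\{0\}}d[p_q,p_{J_q}].
\]
At most $n!/(|J|!\prod_q|J_q|!)$ terms have a given list of cardinalities, and each factor is evaluated on a subsequence of $s$. Word lengths add in such a product, and a product of factorials is at most the factorial of the sum. This proves the second claim.
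\end{proof}

The case $n=k=1$ of statement (iii) below is an analogue of Koenigs' linearization theorem~\cite{Koenigs}.

\begin{proposition}\label{pr:gevrey}
Let $1\le\gamma\le\infty$.
\begin{enumerate}[(i)]
\item $G_\gamma$ is a subgroup of $G$, and $G_\gamma=N_\gamma\ltimes U_\gamma$.
\item If $Y\in\fu_\gamma$, then $\exp Y\in U_\gamma$. If $u\in U_\gamma$, then the part of weight $n$ of $\log u$ lies in $\fu_{n,\gamma}$ for every $n$.
\item Let $1\le k<2^n$ be an integer. For each $v\in U_{n,\gamma}$ there is $u\in U_{n,\gamma}$ with $u\lhook\two=v\star u^{\star k}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The estimates below are needed only for $\gamma<\infty$.

(i) Lemma~\ref{le:major} gives closure under products, and $N_\gamma$ is a group. For $Y\in\fu_\gamma$, the inverse $e$ of $\one+Y$ satisfies $e=\one-Y\star e$. Since $\Phi_Y=O(y^2)$, the series $\Phi_e$ is majorized by the solution of $\Psi=y+\Phi_Y(\Psi)$. This solution converges by the implicit function theorem.

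(ii) In the same way, $\Phi_{\exp Y}$ is majorized by the time-one map of the analytic equation $\dot y=\Phi_Y(y)$. Each kernel of $\log u$ is a finite linear combination of products of kernels of $u$.

(iii) Put $u_0=\one$ and $u_{l+1}=(v\star u_l^{\star k})\lhook\two^{\star-1}$. These series lie in $U_n$. In weight $j\ge n$, the series $u_{l+1}$ equals $2^{-j}k\,u_l$ plus a polynomial expression in $v$ and in the parts of $u_l$ of lower weight. As $2^{-j}k<1$, induction on $j$ shows that every coefficient of $u_l$ converges in $\re$. The limit $u$ solves the equation.

Write $\Phi_v=y+by^{n+1}+\cdots$ and let $\Psi=y+Cy^{n+1}$, where $(2^n-k)C>b$. Then
\[
2\Phi_v\big(\Psi^{\circ k}(y/2)\big)=y+2^{-n}(kC+b)y^{n+1}+O(y^{n+2}).
\]
On a small interval $[0,\varepsilon]$ this is at most $\Psi(y)$, and also $\Psi^{\circ k}(y/2)\le\varepsilon$. Lemma~\ref{le:major} gives $\Phi_{u_{l+1}}(y)\le2\Phi_v(\Phi_{u_l}^{\circ k}(y/2))$. Hence $\Phi_{u_l}\le\Psi$ on $[0,\varepsilon]$ for all $l$, and $\Phi_u(\varepsilon)<\infty$ by Fatou's lemma.
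\end{proof}

\remk Orders $\gamma<1$ do not give groups, because the inverse of $(1-x_0)\one$ is $\sum_kk!\,x_0^k\one$.

\subsection{The Synchronization Threshold}

A change of clock can increase $\|s\|$ at every switch between two channels, and a kernel of weight $n$ may contain $n$ switches. The next theorem measures the resulting loss.

\begin{theorem}\label{th:threshold}
Let $1\le\gamma\le\infty$, and let $\theta\in\cS$ have its clocks in $\cO_\gamma$. Then $\theta(\fu_{n,\gamma})\subseteq\fu_{n,\gamma}$ for each $n$. The inclusion $\theta(G_\gamma)\subseteq G_\gamma$ holds if and only if
\begin{equation}\label{eq:threshold}
\frac1\gamma+\frac1{\nu(\theta)}\le1.
\end{equation}
\end{theorem}

\begin{proof}
Assume that $\gamma<\infty$ and that $\tau$ is the identity, and write $\nu=\nu(\theta)$.

{\em Sufficiency.} Let $\sigma_i=\sum_ja_{ij}t^j$. Fix channels $i_0,\ldots,i_n$ and put $\Sigma_j(s)=(a_{i_qj}s_q^j)_{0\le q\le n}$. For $\|s\|\le1$ one has $|s_q|\le1$ and $|s_q^j-s_{q+1}^j|\le j|s_q-s_{q+1}|$. If $j<\nu$, then $a_{ij}$ does not depend on $i$, and so $\|\Sigma_j(s)\|\le j|a_{1j}|$. For every $j$ one has $\|\Sigma_j(s)\|\le2(n+1)\max_i|a_{ij}|$. Put $d_j=j-1$ for $j<\nu$ and $d_j=j-\nu$ for $j\ge\nu$. There is then a constant $C$, independent of $n$, with
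\[
\|\Sigma_j(s)\|\le
\begin{cases}
C^jd_j!^{\mu},&j<\nu,\\
(n+1)\,C^jd_j!^{\mu},&j\ge\nu.
\end{cases}
\]

Let $|c|_{n,k}\le AB^{n+k}(n+k)!^{\mu}$, and let $\check c_{n,k}$ be the symmetric $k$-linear form of $c_{n,k}$. By the polarization inequality~\cite{Dineen}, its norm is at most $k^k/k!\le e^k$ times that of $c_{n,k}$. Now
\[
(\theta c)_{n,l}(s)=\sum_k\ \sum_{j_1+\cdots+j_k=l}\check c_{n,k}\big(\Sigma_{j_1}(s),\ldots,\Sigma_{j_k}(s)\big),
\]
and the sum has at most $2^l$ terms. A term in which exactly $h$ of the $j_a$ are at least $\nu$ is bounded by
\begin{equation}\label{eq:term}
n!\,e^kAB^{n+k}C^l\,(n+1)^h\Big((n+k)!\prod_ad_{j_a}!\Big)^{\mu}.
\end{equation}
The expression in large parentheses is at most $(n+l)!$, and $h\le l$. This proves the claim for fixed $n$. It also settles the case $\nu=\infty$, where $h=0$.

For finite $\nu$, condition \eqref{eq:threshold} reads $\mu(\nu-1)\ge1$. Since $l=k+h(\nu-1)+\sum_ad_{j_a}$, the product of the last two factors in \eqref{eq:term} is then at most
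\[
\Big((n+k)!\,(n+1)^{h(\nu-1)}\prod_ad_{j_a}!\Big)^{\mu}\le(n+l)!^{\mu}.
\]
Hence $\theta c$ has order $\gamma$ by Lemma~\ref{le:major}.

{\em Necessity.} Suppose that \eqref{eq:threshold} fails, so that $\nu$ is finite and $\nu+\gamma>\gamma\nu$. Choose $i,j$ with $\sigma_i-\sigma_j=\lambda t^\nu+\cdots$ and $\lambda\ne0$. With $k=k(n)=\lceil n\log n\rceil$, let
\[
c=\one+\sum_{n\ge2}(2n)!\,k!^{\gamma}\sum_{l_1+\cdots+l_n=k}(x_ix_0^{l_1}x_j)\cdots(x_ix_0^{l_n}x_j)\,e_1.
\]
Then $c\in G_\gamma$. On the channels $(1,i,j,\ldots,i,j)$ its kernel of weight $2n$ is
\[
(2n)!\,k!^{\mu}\Big(\sum_{q=1}^n(s_{2q-1}-s_{2q})\Big)^k.
\]
Set all time variables equal to $s$ in the corresponding kernel of $\theta c$. The result is $(2n)!\,k!^{\mu}n^k(\sigma_i(s)-\sigma_j(s))^k$. By \eqref{eq:kernel}, the word $\eta_n=(x_ix_j)^nx_0^{\nu k}$ therefore has the coefficient
\[
(\theta c)_1(\eta_n)=(2n)!\,k!^{\mu}(\nu k)!\,(n\lambda)^k.
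\]
The logarithm of its modulus is asymptotic to $(\nu+\gamma)k\log k$, whereas $\log(AB^{|\eta_n|}|\eta_n|!^{\gamma})$ is asymptotic to $\gamma\nu k\log k$. Thus $\theta c\notin G_\gamma$.
\end{proof}

Let $\cS_\gamma$ consist of the changes of clock which have their clocks in $\cO_\gamma$ and satisfy \eqref{eq:threshold}. It is a group, since agreement modulo a power of $t$ survives composition and inversion. Note that $\cS_\infty=\cS$.

\begin{example}
For $m=2$, the clocks $t$ and $t+t^3$ preserve $G_\gamma$ exactly when $\gamma\ge3/2$. For any $m$ and $2\le\gamma<\infty$, condition \eqref{eq:threshold} says that the rates $\sigma_i'(0)$ are equal.
\end{example}

\section{Rigidity of the pre-Lie Structure}\label{sec:rigid}

In this section $\gamma\in[1,\infty]$ is fixed and the subscript $\gamma$ is omitted. By \eqref{eq:natural}, the bracket with $R$ gives access to symmetric functions of the input times. The aim is to recover the output time as well, and with it the product $\tl$.

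Write $K[01]$ for $K[p_0,p_1]$, $f[2]$ for $f[p_2]$, and so on. Let $\omega=(x_1+\cdots+x_m)\one$, the element of $\fu_1$ with kernel $1$. For $K\in\fu_1$ and $L\in\fu_n$, formula \eqref{eq:tl} reduces to
\begin{equation}\label{eq:graft}
K\tl L=K[p_0,p_1]\,L[p_1,\ldots,p_{n+1}].
\end{equation}
Consequently $L\mapsto\omega\tl L$ is injective, and
\begin{equation}\label{eq:balanced}
(\pi(g)K)\tl L=K\tl(gL)\qquad(K\in\fu_0\oplus\fu_1,\ g\in R).
\end{equation}

Let $\sE_j$ be multiplication by the $j$-th elementary symmetric polynomial in the input times. By Newton's identities, it is a polynomial in $\pi(t),\pi(t^2),\ldots$ which does not depend on the weight. Define
\[
\Pi_\ell=\sum_{j\le\ell}(-1)^jt^{\ell-j}\sE_j,\qquad
\{K,L\}_\ell=\sum_{i+j\le\ell}(-1)^{i+j}\big[t^{\ell-i-j}\sE_iK,\sE_jL\big].
\]
For $n\le\ell$, the operator $\Pi_\ell$ multiplies $\fu_n$ by $s_0^{\ell-n}\prod_{q=1}^n(s_0-s_q)$, and so it is injective there.

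\begin{lemma}\label{le:identities}\hfill
\begin{enumerate}[(i)]
\item For $K,L\in\fu_0\oplus\fu_1$ and $f,g\in R$,
\[
[fK,gL]-[\pi(g)fK,L]-[K,\pi(f)gL]+[\pi(g)K,\pi(f)L]=0.
\]
\item If $K$ and $L$ are homogeneous with total weight at most $\ell$, then $\{K,L\}_\ell=\Pi_\ell(K\tl L)$.
\item For $K\in\fu_1$,
\[
(K\tl K)\tl K-3K\tl(K\tl K)=2K[01]K[12]\big(K[13]-K[23]\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expand the brackets. The eight terms cancel in pairs by \eqref{eq:balanced}.

(ii) Let $n$ be the total weight. In each term of $K\tl L$ or $L\tl K$, the input points are shared out between $K$ and $L$. The alternating sum therefore multiplies the term by $s^{\ell-n}\prod_{q=1}^n(s-s_q)$, where $s$ is the output time of $K$. In $K\tl L$ one has $s=s_0$. In $L\tl K$ the time $s$ is one of $s_1,\ldots,s_n$, and the factor vanishes.

(iii) By \eqref{eq:tl}, $(K\tl K)\tl K=K[01]K[12](2K[13]+K[23])$. Now use \eqref{eq:graft}.
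\end{proof}

\begin{lemma}\label{le:linear}\hfill
\begin{enumerate}[(i)]
\item Given $L\in\fu_1$, $g\in R$ and a channel $i$, there is $f\in\{t,t^2,t^3\}$ with the following property. If $\alpha_1,\ldots,\alpha_4\in\re[[s_1]]$ and
\[
\alpha_1\,f\omega+\alpha_2\,\omega+\alpha_3\,gL+\alpha_4\,L=0
\]
in all components with $i_1=i$, then $\alpha_1=0$.
\item A linear map $\fu_n\to\fu_{n'}$, $n\ge1$, is zero if it commutes with $t$ and all $\sE_j$ and annihilates all products $K_1\tl(K_2\tl(\cdots\tl K_n))$ of elements of $\fu_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Over the field $\re((s_1))$, the elements $\omega,t\omega,t^2\omega,t^3\omega$ are independent. They cannot all lie in the span of $\omega$, $gL$ and $L$.

(ii) By \eqref{eq:graft}, the map annihilates all polynomial kernels. The ideal $I$ generated by $s_0,\sE_1,\ldots,\sE_n$ contains every $s_q^n$. Thus, for each $k$, every kernel is a polynomial modulo $I^k\fu_n$. Its image then vanishes to order $k$, for all $k$.
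\end{proof}

\begin{theorem}\label{th:rigid}
Let $\psi$ be an $\re$-linear automorphism of the Lie algebra $\bigoplus_{n\ge1}\fu_n$ which preserves each $\fu_n$ and commutes with $\pi(f)$ for all $f\in R$. Then $\psi$ preserves $\tl$, and there is $\rho\in N$ such that $\psi(K)=K\lhook\rho$ for all $K$.
\end{theorem}

\begin{proof}
{\em Step 1: the output time in weight one.} Let $L\in\fu_1$ and $f,g\in R$. Put $A=\psi(f\omega)$, $B=\psi(\omega)$, $P=\psi(gL)$ and $Q=\psi(L)$. Apply $\psi$ to Lemma~\ref{le:identities}(i) with $K=\omega$, and expand by \eqref{eq:graft}. This gives
\begin{multline*}
\big(A[01]-f[2]B[01]\big)\big(P[12]-g[1]Q[12]\big)\\
=\big(P[01]-g[2]Q[01]\big)\big(A[12]-f[1]B[12]\big).
\end{multline*}
Fix the channels $i_1,i_2$ and take the coefficient of $s_2^k$. The result is a linear relation among $A,B,P,Q$ whose coefficients are series in $s_1$. The coefficient of $A$ is the coefficient of $s_2^k$ in $(P-gQ)[12]$. Since $\psi$ commutes with $\pi(R)$, the same relation holds among $f\omega,\omega,gL,L$. Choosing $f$ by Lemma~\ref{le:linear}(i) shows that this coefficient vanishes. Hence $\psi(gL)=g\psi(L)$ on $\fu_1$.

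{\em Step 2: the product $\tl$.} Let $L\in\fu_n$ and $\ell>n$. By Step 1, $\psi\{K,L\}_\ell=\{\psi K,\psi L\}_\ell$ for $K\in\fu_1$. By \eqref{eq:balanced} and Lemma~\ref{le:identities}(ii),
\begin{equation}\label{eq:braces}
\{\pi(g)K,L\}_\ell=\{K,gL\}_\ell.
\end{equation}
Take $K=\psi^{-1}(\omega)$, apply $\psi$ and cancel $\Pi_\ell$. This yields $\omega\tl(g\psi L)=\omega\tl\psi(gL)$, so $\psi(gL)=g\psi(L)$ in every weight. Therefore $\psi$ commutes with $\Pi_\ell$ and preserves $\{\cdot,\cdot\}_\ell$ in all weights. By Lemma~\ref{le:identities}(ii), it preserves $\tl$.

{\em Step 3: conclusion.} On $\fu_1$, the map $\psi$ commutes with multiplication by polynomial kernels. It preserves the powers of the ideal $(s_0,s_1)$, and hence it is multiplication by the kernel $\rho=\psi(\omega)$. This kernel is invertible because $\psi$ is onto. Both sides of Lemma~\ref{le:identities}(iii) vanish for $K=\omega$, hence also for $K=\rho$. Thus $\rho[13]=\rho[23]$. So $\rho$ depends only on its input point and can be regarded as an element of $N$. The maps $\psi$ and $K\mapsto K\lhook\rho$ preserve $\tl$ and agree on $\fu_1$. They are equal by Lemma~\ref{le:linear}(ii).
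\end{proof}

\section{Automorphisms of the Feedback Group}\label{sec:group}

\begin{theorem}\label{th:group}
Let $m\ge1$ and $1\le\gamma\le\infty$. Every automorphism of the abstract group $(G_\gamma,\star)$ has the form $\iota_g\circ\theta$ for unique $g\in G_\gamma$ and $\theta\in\cS_\gamma$. Thus
\[
\Aut(G_\gamma)\cong G_\gamma\rtimes\cS_\gamma.
\]
\end{theorem}

\begin{proof}
The subscript $\gamma$ is omitted from $R$, $N$, $U_n$ and $\fu_n$. The maps $\iota_g\circ\theta$ are automorphisms by Theorems~\ref{th:clock} and~\ref{th:threshold}. Suppose that one of them is the identity. Then $\theta$ is trivial on $G_\gamma/U=N$, hence trivial. The element $g$ commutes with $\two$ and with $\one+\omega$, so $g=\one$ by \eqref{eq:conj}. This proves uniqueness. Now let $\phi$ be an arbitrary automorphism.

\smallskip
{\em Step 1: reduction to $\phi(N)=N$.} By Proposition~\ref{pr:gevrey}(iii) with $n=k=1$, for each $v\in U$ there is $u\in U$ with
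\[
\two\star v=u\star\two\star u^{\star-1}.
\]
In particular $v$ is a commutator. So $U$ is the commutator subgroup, and $\phi(U)=U$. The group $\phi(N)$ is an abelian complement of $U$, and therefore it contains an element $\two\star v$. After composing $\phi$ with a conjugation, it contains $\two$. It then lies in the centralizer $N$ of $\two$. Being a complement of $U$, it equals $N$.

\smallskip
{\em Step 2: $\phi(\two)=\two$.} For $a\in N$ and an integer $k\ge2$, let
\[
W(a,k)=\{u\in U:\ u\lhook a=u^{\star k}\}.
\]
Then $\phi(W(a,k))=W(\phi(a),k)$. By \eqref{eq:natural}, an element $u\in U$ lies in $W(a,k)$ if and only if every nonzero kernel of $\log u$ has input channels satisfying
\begin{equation}\label{eq:eigen}
a_{i_1}(s_1)\cdots a_{i_n}(s_n)=k.
\end{equation}
In particular $W(\two,2^n)=\exp\fu_n$, by Proposition~\ref{pr:gevrey}(ii).

Call a subset of $U$ {\em faithful} if its centralizer in $N$ is trivial. This property is preserved by $\phi$ and $\phi^{-1}$, and $W(\two,2)$ has it. Each of the letters $x_1,\ldots,x_m$ must occur in the logarithm of some member of a faithful set.

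Let $a=\phi(\two)$ and $b=\phi^{-1}(\two)$. The set $W(b,2)$ is faithful. Along with $\exp Y$, it contains the exponential of each part of $Y$ of fixed weight. Hence the subset
\[
P=\bigcup_{n\ge1}W(b,2)\cap W(\two,2^n)
\]
is also faithful, and so is $\phi(P)=\bigcup_{n}W(\two,2)\cap W(a,2^n)$. Members of $\phi(P)$ have logarithms of weight one. By \eqref{eq:eigen}, every $a_i$ is therefore a constant $2^{n_i}$ with $n_i\ge1$. Only letters $x_i$ with $n_i=1$ can then occur in the faithful set $W(a,2)$. Thus $a=\two$.

\smallskip
{\em Step 3: passage to the Lie algebra.} One has
\[
U_{n+1}=\big\{(u\lhook\two)\star u^{\star-2^n}:\ u\in U_n\big\}.
\]
Indeed, the terms of weight $n$ cancel on the right, and Proposition~\ref{pr:gevrey}(iii) gives the other inclusion. By induction, $\phi(U_n)=U_n$ for all $n$. So $\phi$ induces an additive bijection $\psi$ of $\bigoplus_{n\ge1}\fu_n$ which preserves weights and brackets. It is $\mathbb{Q}$-linear, and $\psi(K\lhook a)=\psi(K)\lhook\phi(a)$ for all $a\in N$.

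On $\fu_1$ one has $K\lhook a=\pi(a)K$, and every element of $R$ is a difference of two units. Hence $\phi|_N$ extends to a ring automorphism $\theta$ of $R$ such that
\begin{equation}\label{eq:semi}
\psi\circ\pi(f)=\pi(\theta f)\circ\psi\qquad(f\in R)
\end{equation}
on $\fu_1$. For large integers $k$, the unit $k\one+f$ acts on $\fu_n$ by $\prod_{q=1}^n(k+f[p_q])$. Comparing coefficients of $k^{n-1}$ proves \eqref{eq:semi} on every $\fu_n$.

On $\fu_2$, the operator $2\pi(f^2)-\pi(f)^2$ is multiplication by $(f[1]-f[2])^2$. It vanishes exactly when $f\in\re\one$. So $\theta$ restricts to an automorphism of the field $\re\one$, which must be the identity. By \eqref{eq:semi} with $f\in\re\one$, the map $\psi$ is $\re$-linear.

\smallskip
{\em Step 4: conclusion.} The $\re$-algebra automorphism $\theta$ permutes the $m$ local factors of $R$ and respects the powers of their maximal ideals. It is therefore the restriction of a change of clock, again written $\theta$. The clocks of $\theta$ and of $\theta^{-1}$ lie in $\cO_\gamma$, so $\theta$ maps each $\fu_n$ onto itself by Theorem~\ref{th:threshold}. Theorem~\ref{th:rigid} now applies to $\theta^{-1}\circ\psi$. After composing $\phi$ with a conjugation by an element of $N$, one has $\psi=\theta$.

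Regard $\phi$ and $\theta$ as homomorphisms from $G_\gamma$ to $G$. They agree on $N$. For $K\in\fu_n$, the element $\phi(\exp K)$ lies in $W(\two,2^n)$, and hence
\[
\phi(\exp K)=\exp\psi(K)=\theta(\exp K).
\]
The sets $\exp\fu_j$, $j<n$, generate $U$ modulo $U_n$. Thus $\phi(u)$ and $\theta(u)$ agree in all weights below $n$, for every $n$ and every $u\in U$. It follows that $\phi=\theta$ on $G_\gamma$. In particular $\theta$ preserves $G_\gamma$, and Theorem~\ref{th:threshold} gives $\theta\in\cS_\gamma$.
\end{proof}

\begin{corollary}
Let $\mathcal{D}$ be the group of formal clocks and $\mathcal{D}_{\rm an}$ the group of convergent ones. The outer automorphism group of $G$ is $\mathcal{D}^m\rtimes S_m$. That of its locally convergent subgroup is $\mathcal{D}_{\rm an}\times S_m$.
\end{corollary}

\begin{corollary}
The bijections of $G$ which preserve both $\shuffle$ and $\lhook$ form the group $N\rtimes\cS$. Thus every automorphism of $(G,\star)$ is, up to a conjugation, an automorphism of the pre-group $(G,\shuffle,\lhook)$.
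\end{corollary}

\begin{proof}
The maps \eqref{eq:conj} and the changes of clock preserve both products, by Lemma~\ref{le:products}. Conversely, such a bijection preserves $\star$, so it equals some $\iota_g\circ\theta$. It also preserves $N=\{c\in G:c\lhook d=c\text{ for all }d\in G\}$. Then $\iota_g(\two)$ lies in $N$ and has natural part $\two$. Hence $g$ commutes with $\two$, and $g\in N$.
\end{proof}

\section{Automorphisms of the Hopf Algebra}\label{sec:hopf}

From now on $\gamma=\infty$. The proof of Theorem~\ref{th:group} rests on the element $\two$, which does not belong to $M^m$. The constant gains will be recovered from the derivations of $\fg=\fm\oplus\fu$, where $\fm=tR$.

\subsection{Derivations of $\fg$}

For $Y\in\fb$, the map $\ad Y=[Y,\cdot\,]$ is a continuous derivation of $\fg$. It vanishes only for $Y=0$, as evaluation at $t$ and $\omega$ shows. For $\xi\in\fm$, let $\partial_\xi$ act on $\fu_n$ by
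\[
\partial_\xi=\sum_{q=0}^n\xi[p_q]\frac{\partial}{\partial s_q}.
\]
By \eqref{eq:tl}, this is also a continuous derivation. These operators form a Lie algebra $\fd\cong(t\re[[t]]\,\partial_t)^m$.

\begin{theorem}\label{th:der}
The Lie algebra of continuous derivations of $\fg$ is $\ad(\fb)\rtimes\fd$.
\end{theorem}

\begin{proof}
The sum is direct, since $\ad(\fb)$ acts trivially on $\fg/\fu$ while $\fd$ acts faithfully. Restrict a continuous derivation to the dense subalgebra $\fm\oplus\bigoplus_{n\ge1}\fu_n$. Its component $D$ which raises weights by $w\in\mathbb{Z}$ is again a derivation. It suffices to show that $D\in\ad(\fu_w)$ for $w>0$, that $D\in\ad(R)+\fd$ for $w=0$, and that $D=0$ for $w<0$.

\smallskip
{\em Step 1: reduction to $D(\fm)=0$.} For $w<0$ there is nothing to prove.

Let $w=0$. On $\fu_1$ one has $D\pi(f)-\pi(f)D=\pi(Df)$ for $f\in\fm$. Since $\pi$ is a faithful ring representation there, $D$ is a derivation of the ring $\fm$. It preserves each of the $m$ factors of $\fm$, because different factors have product zero. So it agrees on $\fm$ with $\partial_\xi$, where $\xi=Dt$. Subtract $\partial_\xi$.

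Let $w\ge1$ and $Z=Dt$. Since $\fm$ is abelian,
\begin{equation}\label{eq:cocycle}
\pi(t)Df=\pi(f)Z\qquad(f\in\fm).
\end{equation}
The claim is that $Z=\pi(t)Y$ for some $Y\in\fu_w$. For $w\ge2$, take $f=t^2$ and note that the prime $s_1+\cdots+s_w$ does not divide $s_1^2+\cdots+s_w^2$. For $w=1$, equation \eqref{eq:cocycle} gives $D(t^2)=\pi(t)Z$. Applying $D$ to $[[\omega,t],t]=[\omega,t^2]$ and expanding by \eqref{eq:graft} then yields
\[
s_1s_2\,D\omega=s_2Z[01]-s_1Z[12].
\]
Thus $Z[01]$ vanishes at $s_1=0$, and the claim holds again. By \eqref{eq:cocycle}, $D$ agrees with $\ad Y$ on $\fm$. Subtract $\ad Y$.

Now $D$ commutes with $\pi(\fm)$, and hence with all $\sE_j$. If $w\ge1$, then $\sE_{n+w}$ annihilates $\fu_n$ and is injective on $\fu_{n+w}$. So $D=0$. Assume $w\le0$ from here on.

\smallskip
{\em Step 2: $D$ is a derivation of $\tl$.} For $g\in\fm$ put $\delta_gL=D(gL)-gDL$. First let $L\in\fu_1$. If $w\le-2$, then $\delta_gL=0$ trivially. Otherwise apply $D$ to Lemma~\ref{le:identities}(i) with $K=\omega$ and $f,g\in\fm$. Subtract the same identity for the pairs $(D\omega,L)$ and $(\omega,DL)$. What remains is
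\begin{align*}
(f[0]-f[2])\,(\delta_gL)[12]&=(g[0]-g[2])\,L[01]\,(\delta_f\omega)[12]&&\text{if }w=0,\\
f[0]\,(\delta_gL)[1]&=g[0]\,L[01]\,(\delta_f\omega)[1]&&\text{if }w=-1.
\end{align*}
In the first case take coefficients of $s_2^k$. In both cases Lemma~\ref{le:linear}(i) gives $\delta_gL=0$.

Next let $L\in\fu_n$. Apply $D$ to \eqref{eq:braces} with $K=\omega$, and cancel $\Pi_\ell$. The terms containing $D\omega$ cancel by \eqref{eq:balanced}, which leaves $\omega\tl\delta_gL=0$. So $D$ commutes with multiplication by $\fm$ in every weight. As $t$ is not a zero divisor, it commutes with multiplication by $R$. By Lemma~\ref{le:identities}(ii), $D$ is a derivation of $\tl$. By Lemma~\ref{le:linear}(ii), it is determined by its restriction to $\fu_1$.

\smallskip
{\em Step 3: the restriction to $\fu_1$.} For $w\le-2$ it is zero.

For $w=0$ it is multiplication by $\rho=D\omega$, as in the proof of Theorem~\ref{th:rigid}. Applying $D$ to Lemma~\ref{le:identities}(iii) with $K=\omega$ gives $\rho[13]=\rho[23]$. So $\rho$ can be regarded as an element of $R$, and $D=\pi(\rho)=-\ad\rho$.

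Let $w=-1$. Take $K=\pi(a)\omega$ with $a\in(\re^\times)^m$, and let $h=DK\in\fm$. Both sides of Lemma~\ref{le:identities}(iii) vanish for this $K$. Applying $D$ to the left-hand side gives
\[
2\big(h[1]-h[2]\big)\,K\tl K=0.
\]
Hence $h$ is constant, and so $h=0$. The map $D$ also annihilates $\pi(t)\fu_1=s_1\fu_1$. Modulo $s_1\fu_1$, the elements $K$ generate $\fu_1$ under multiplication by $R$. Thus $D=0$.
\end{proof}

\subsection{From Derivations to Automorphisms}

Each map $\iota_g\circ\theta$ preserves $M^m$. Every coefficient of the image of $c\in M^m$ is a polynomial in finitely many coefficients of $c$. Hence every automorphism of $G$ induces a Hopf algebra automorphism of $\cH$.

\begin{theorem}\label{th:hopf}
Every Hopf algebra automorphism of $\cH$, graded or not, is induced by a unique automorphism of $G$. Thus $\Aut(\cH)\cong G\rtimes\cS$.
\end{theorem}

\begin{proof}
Suppose that $\iota_g\circ\theta$ is trivial on $M^m$. Then $\theta$ is trivial on $M^m/U=\one+\fm$, hence trivial. The element $g$ commutes with $\one+t$, so $g\in N$. It commutes with $\one+\omega$, so $g=\one$. This proves uniqueness.

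By transposition, a Hopf algebra automorphism gives an automorphism $\phi$ of $\fg$ which is continuous together with its inverse. It is determined by $\phi$, because every character is the convolution exponential of an infinitesimal character. It remains to show that $\phi$ is a composite of changes of clock, maps $K\mapsto K\lhook\rho$ with $\rho\in N$, and maps $e^{\ad Y}$ with $Y\in\fu$. The last of these are the differentials of the conjugations $\iota_{\exp Y}$.

By Theorem~\ref{th:der}, the continuous derivations modulo $\ad(\fg)$ form the Lie algebra $\re^m\times\fd$. Its center is $\re^m$, whose preimage is $\ad(\fb)$. Conjugation by $\phi$ therefore preserves $\ad(\fb)$. In this way $\phi$ extends to an automorphism of $\fb$, which preserves $[\fb,\fb]=\fu$.

The subalgebra $\phi(R)$ is an abelian complement of $\fu$, so it contains an element $\one+Z$ with $Z\in\fu$. Since $[K,\one]=nK$ on $\fu_n$, the equation $e^{\ad Y}(\one)=\one+Z$ can be solved for $Y\in\fu$ weight by weight. Replace $\phi$ by $e^{-\ad Y}\circ\phi$. Then $\phi(R)$ lies in the centralizer $R$ of $\one$, and hence it equals $R$.

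On $\fu_1$ one has $\pi(f)^2=\pi(f^2)$. Take $f=\phi^{-1}(t)$ and $h=\phi(f^2)$. Then $\pi(t)^2-\pi(h)$ annihilates $\phi(\fu_1)$. In weight $n\ge2$ this operator is injective, since its multiplier contains the monomial $2s_1s_2$ for every choice of channels. So $\phi(\fu_1)\subseteq\fu_1$, and equality follows by considering $\phi^{-1}$.

The relation $\phi\circ\pi(f)=\pi(\phi f)\circ\phi$ on $\fu_1$ now shows that $\phi|_R$ is an $\re$-algebra automorphism. It is thus the restriction of some $\theta\in\cS$. In particular $\phi(\one)=\one$, and $\phi$ preserves the eigenspaces $\fu_n$ of $\pi(\one)$. Apply Theorem~\ref{th:rigid} to $\theta^{-1}\circ\phi$ and extend by continuity.
\end{proof}

\begin{corollary}
The automorphisms of $\cH$ which preserve its grading by word length form the group $(\re^\times)^{2m}\rtimes S_m$. It is generated by conjugations by constant gains, linear clocks $\sigma_i=\lambda_it$, and permutations of the channels.
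\end{corollary}

\begin{proof}
The listed maps preserve word length. Let $\delta$ multiply each word $\eta$ by $2^{|\eta|}$. It is the composite of $c\mapsto c\lhook\two$ and the change of clock with $\sigma_i=2t$ for all $i$. Suppose that $\iota_g\circ\theta$ commutes with $\delta$. Projecting to $\cS$ shows that the clocks of $\theta$ are linear. Then $\iota_g$ commutes with $\delta$, so $\delta(g)=g$ and $g$ is constant.
\end{proof}

\remk The corresponding $2m$ gradings are read off from a monomial kernel $s_0^{k_0}\cdots s_n^{k_n}$ on the channels $(i_0,\ldots,i_n)$. For each channel $i$, one grading counts the indices $q\ge1$ with $i_q=i$. The other adds up the exponents $k_q$ over the indices $q\ge0$ with $i_q=i$. The number of letters $x_0$ is the sum of the latter $m$ gradings.

\remk Theorem~\ref{th:hopf} covers the automorphisms of $M^m$ which, together with their inverses, are polynomial in the coefficients. Whether $M^m$ has further automorphisms as an abstract group is not decided here.

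\end{document}
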